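# Regular vines and strongly chordal graphs: a short proof by maximum spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Kurowicka (2022) showed that a clique tree can be represented by an m-saturated vine if and only if it is strong. A short, self-contained proof of this theorem is given. Each of the two properties says that a family of sets induces subtrees at every level of a vine, and the two families are transposes of each other. One obstruction argument and one greedy construction therefore settle both directions, without merging of vines or elimination orderings. For a strongly chordal graph, the construction produces all m-saturated vines that represent it.

*Keywords:* Regular vine, Strongly chordal graph, Clique tree, Totally balanced hypergraph

## 1. Introduction

A regular vine is a sequence of trees along which a joint density can be factorized into its margins and bivariate copulas (Bedford and Cooke, 2002). Conditional independence is imposed by discarding nodes. When the remaining nodes are closed under taking descendants, they form an m-saturated vine, or m-vine (Kurowicka and Cooke, 2006). Every m-vine gives rise to a chordal graph, but not every chordal graph arises in this way (see Hobæk Haff et al., 2016, for truncated vines).

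Zhu and Kurowicka (2022, Theorem 3.2) proved that a clique tree corresponds to an m-vine exactly when it is strong, so the graphs that arise are the strongly chordal ones. One direction of their proof uses a criterion of McKee (2003). The other merges overlapping vines, which requires a merging procedure, a suitable order of the mergers and a consistency theorem. A second route, through edge labelings, follows from Tran and Tsujie (2023) and Tran et al. (2024). It uses merging and gluing, together with a structure theorem of Nevries and Rosenke (2015). Splitting and merging also underlie Tran et al. (2026), where regular vines are related to extremal binary matrices.

The closest earlier work concerns totally balanced hypergraphs, that is, set families without special cycles (Anstee, 1983). Lehel (1985) described them by sequences of trees that are, in present terminology, regular vines. The equivalence of (i) and (iii) in Theorem 3.3 below, and the idea of proceeding tree by tree, are in substance his. One can also build the vine one element at a time, after proving the nest point theorem of Brouwer and Kolen (1980). Either approach still needs McKee's criterion, the equivalence of (ii) and (iii), to reach strong clique trees.

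In this paper we observe that these two equivalences are a single statement, applied once to the clique–vertex incidence relation and once to its transpose. We prove that statement in Propositions 3.4 and 3.5. The construction is the tree-wise maximum spanning tree procedure of Dißmann et al. (2013), with the counting weights familiar from junction trees (Bernstein and Goodman, 1981). The proof of the main theorem uses only elementary facts about trees and assumes none of the results above. Our contribution is this proof as a whole. We have not compared its individual steps with the original texts of Lehel and McKee, and claim no priority for them.

Section 2 fixes the notation, and Section 3 proves the theorem. Section 4 describes all m-vines of a strongly chordal graph, and Section 5 concludes. Appendix A supplies the classical link with the definition of strong chordality by chords.

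## 2. Background

### 2.1. Graphs

Graphs are finite and simple, and a graph without nodes counts as connected. Let $\mathcal G$ be a graph with nonempty vertex set $\mathcal V$, and let $\mathcal C$ be the set of its maximal cliques. The graph is **chordal** if each cycle of length at least four has a chord. It is **strongly chordal** if, in addition, each even cycle of length at least six has an **odd chord**, one whose ends are at odd distance along the cycle.

Consider a tree $\mathcal T$ whose nodes are labeled by subsets of $\mathcal V$. The **separator** of an edge is the intersection of the labels of its ends. The tree has the **running intersection property** (RIP) if, for every $v\in\mathcal V$, the nodes whose labels contain $v$ induce a connected subgraph $\mathcal T_v$. A **clique tree** is a tree on $\mathcal C$ with the RIP.

**Definition 2.1** *(Strong clique tree).* A clique tree $\mathcal T$ is strong if there is a sequence $\mathcal T=\mathcal T^{(0)},\dots,\mathcal T^{(r)}$ of trees with the RIP, the last one edgeless (possibly empty), such that for $i\ge1$:

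1. the nodes of $\mathcal T^{(i)}$ are the nonempty separators of $\mathcal T^{(i-1)}$, listed with multiplicity;
2. $\mathcal T^{(i)}$ is a maximum spanning tree on these nodes, each pair being weighted by the size of its intersection.

### 2.2. Special cycles

Let $\mathcal F$ be a finite family of subsets of a finite nonempty set $X$. Repeated members are allowed.

**Definition 2.2** *(Special cycle).* A special cycle of $\mathcal F$ consists of elements $x_1,\dots,x_m$ and members $C_1,\dots,C_m$, with $m\ge3$ and indices modulo $m$, such that $x_j\in C_i$ if and only if $j\in\{i,i+1\}$.

**Lemma 2.3.** *Let $x_0,\dots,x_r\in X$ and $C,C_1,\dots,C_r\in\mathcal F$, with $r\ge2$. Suppose that $C$ contains $x_0$ and $x_r$ but no other $x_i$, and that each $C_i$ contains $x_{i-1}$ and $x_i$ but not both $x_0$ and $x_r$. Then $\mathcal F$ has a special cycle.*

**Proof.** Join two of the elements $x_j$ whenever some $C_i$ contains both. Then $x_0$ and $x_r$ are distinct, nonadjacent and connected by a path. Take a shortest such path, and for each of its edges a set $C_i$ containing that edge. This set contains no third element of the path, since that would give a shortcut. Together with $C$, these sets and the elements of the path form a special cycle. □

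### 2.3. Vines

A **vine** on an $n$-element set $X$ is a sequence of trees $T_1,\dots,T_n$ with node sets $N_1,\dots,N_n$, where $N_1=X$ and $N_{k+1}$ is the edge set of $T_k$. Let $L_1$ be the complete graph on $X$. For $k\ge2$, let $L_k$ be the line graph of $T_{k-1}$, in which two edges of $T_{k-1}$ are adjacent if they share an end. The vine is **regular** if each $T_k$ is a spanning tree of $L_k$. This is the proximity condition.

The **children** of a node $e=\{a,b\}$ are $a$ and $b$, and its **descendants** are obtained by repeatedly taking children. **Constraint sets** are defined by $U(x)=\{x\}$ for $x\in X$ and $U(\{a,b\})=U(a)\cup U(b)$. An **m-vine** is a set of nodes of a regular vine that is closed under taking descendants. Its **maximal nodes** are those that are not descendants of its other nodes.

**Definition 2.4** *(Regular clique tree).* A clique tree of $\mathcal G$ is regular if the maximal cliques of $\mathcal G$ are exactly the constraint sets of the maximal nodes of some m-vine on $\mathcal V$.

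A node $e$ **lies in** a set $C\subseteq X$ if $U(e)\subseteq C$. For a graph $H$ on $N_k$, we write $H[C]$ for the subgraph induced by the nodes lying in $C$. In every vine,

$$\text{the nodes of }T_{k+1}[C]\text{ are the edges of }T_k[C].\tag{1}$$

**Definition 2.5** *(Support).* A tree $T$ on $N_k$ supports $C$ if $T[C]$ is connected. A vine supports $C$ if all its trees do. A family is supported if all its members are.

Given $\mathcal F$, let the weight $w(ab)$ of a pair $a,b\in N_k$ be the number of members of $\mathcal F$ in which both $a$ and $b$ lie. Counting the edges of the forests $T[C]$ gives the total weight of any tree $T$ on $N_k$:

$$w(T)=\sum_{C\in\mathcal F}\big(\#\text{nodes of }T[C]-\#\text{components of }T[C]\big).\tag{2}$$

The numbers of nodes do not depend on $T$. Hence a tree that supports $\mathcal F$ has maximum weight among all trees on $N_k$.

## 3. Relationship between regular and strong clique trees

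We first express both properties in terms of support and reduce the theorem to two propositions. These are proved in Sections 3.3 and 3.4.

### 3.1. Clique trees and supporting vines

**Lemma 3.1.** *In a regular vine, $|U(e)|=k$ for every $e\in N_k$. A nonempty set $C\subseteq X$ is a constraint set if and only if the vine supports $C$.*

**Proof.** Let $c_k$ be the number of components of the forest $T_k[C]$, that is, its number of nodes minus its number of edges. By (1), the sum telescopes:

$$c_1+\dots+c_n=|C|.\tag{3}$$

Let $C=U(e)$ with $e\in N_k$. The node $e$ and its descendants lie in $C$, so $c_1,\dots,c_k\ge1$ and $|C|\ge k$. The reverse inequality is clear for $k\le2$. For $k\ge3$ the children of $e$ share a child, so induction gives $|C|\le2(k-1)-(k-2)=k$. Thus $|C|=k$, and (3) forces every $c_j\le1$.

Conversely, if every $c_j\le1$, then (3) gives $c_k=1$ for some $k\ge|C|$. So $C$ contains a constraint set of size at least $|C|$, and must equal it. □

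For $v\in\mathcal V$ let $K_v=\{C\in\mathcal C:v\in C\}$. The family $\mathcal K=(K_v)_{v\in\mathcal V}$ of subsets of $\mathcal C$ is the **transpose** of $\mathcal C$.

**Lemma 3.2.** *Let $\mathcal T$ be a clique tree of $\mathcal G$.*

*(a) $\mathcal T$ is regular if and only if some regular vine on $\mathcal V$ supports $\mathcal C$.*

*(b) $\mathcal T$ is strong if and only if some vine on $\mathcal C$ with first tree $\mathcal T$ supports $\mathcal K$.*

**Proof.** (a) By Lemma 3.1, a regular vine supports $\mathcal C$ exactly when every maximal clique is the constraint set of a node. These nodes and their descendants then form an m-vine. They are its maximal nodes, because no maximal clique contains another.

(b) In a vine on $\mathcal C$, label each node $e$ by the intersection of the cliques in $U(e)$. The label of an edge is then its separator, and $e$ lies in $K_v$ exactly when its label contains $v$. So the vine supports $\mathcal K$ exactly when all its trees have the RIP. Condition 2 of Definition 2.1 follows from the RIP, by (2) applied to the node sets of the subgraphs $\mathcal T^{(i)}_v$.

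The only remaining difference is that a vine keeps empty separators as nodes. In a tree with the RIP, nodes with empty label can be added as leaves, or they can be deleted and the pieces rejoined arbitrarily into a tree. Neither operation changes any of the subgraphs $\mathcal T_v$, so both preserve the RIP and the list of nonempty separators. Applied at each level, they convert either kind of sequence into the other. □

### 3.2. The main theorem

**Theorem 3.3.** *For a clique tree $\mathcal T$ of a graph $\mathcal G$, the following are equivalent:*

*(i) $\mathcal T$ is regular;*

*(ii) $\mathcal T$ is strong;*

*(iii) $\mathcal C$ has no special cycle.*

**Proof.** Up to a shift of indices, Definition 2.2 is symmetric in elements and members. Hence $\mathcal C$ has a special cycle if and only if $\mathcal K$ has one.

*Necessity of (iii):* Under (i) or (ii), Lemma 3.2 gives a vine supporting $\mathcal C$ or $\mathcal K$, respectively. By Proposition 3.4, that family has no special cycle.

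*Sufficiency of (iii):* By Proposition 3.5, Algorithm 1 applied to $\mathcal C$ returns a regular vine supporting $\mathcal C$, which gives (i). Now apply it to $\mathcal K$. The tree $\mathcal T$ supports $\mathcal K$, so by (2) it may be chosen as the first tree. The resulting vine supports $\mathcal K$, which gives (ii). □

### 3.3. Special cycles as an obstruction

The idea is that a special cycle in one tree of a supporting vine reappears in the next tree.

**Proposition 3.4.** *If a vine, regular or not, supports $\mathcal F$, then $\mathcal F$ has no special cycle.*

**Proof.** Suppose that $C_1,\dots,C_m$ are the members of a special cycle. Take the largest $k$ for which there are nodes $a_1,\dots,a_m\in N_k$ with

$$a_j\text{ lies in }C_i\iff i\in\{j-1,j\}.\tag{4}$$

Such nodes exist for $k=1$. They are distinct, so $k<n$.

Fix $j$. The subtrees $T_k[C_i]$ with $i\notin\{j-1,j\}$ avoid $a_j$ and successively connect $a_{j+1},a_{j+2},\dots,a_{j-1}$. Thus $a_{j+1}$ and $a_{j-1}$ are in the same component of $T_k-a_j$, and the paths from $a_j$ to these two nodes begin with the same edge $e_j$. One path is in $T_k[C_j]$ and the other is in $T_k[C_{j-1}]$, so $e_j$ lies in both $C_j$ and $C_{j-1}$. It lies in no other $C_i$, because its end $a_j$ does not.

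Hence $e_1,\dots,e_m\in N_{k+1}$ satisfy (4), contrary to the choice of $k$. □

### 3.4. Construction of a supporting vine

By (2), a supporting tree must have maximum weight, so we choose such a tree at each level. As an example, take the cliques $1234$, $135$, $126$ and $137$ of Zhu and Kurowicka (2022, Fig. 6), and denote nodes by their constraint sets.

- In $L_1$, the pair $13$ has weight three, $12$ has weight two, and all other pairs have weight at most one. The star with center $1$ is a maximum spanning tree.
- In $L_2$, the edges $123$, $134$, $135$, $126$ and $137$ form a maximum spanning tree.
- In $L_3$, the only edge of positive weight joins $123$ and $134$, and it gives the node $1234$.

All four cliques have appeared. The general procedure is as follows.

**Algorithm 1** Construction of a regular vine from a family of sets.

> **Input:** a family $\mathcal F$ of subsets of an $n$-element set $X$
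>
> **Output:** a regular vine $T_1,\dots,T_n$ on $X$
>
> For $k=1,\dots,n$, let $T_k$ be any spanning tree of $L_k$ of maximum weight $w$.

The line graph of a tree is connected, so every step can be carried out.

**Proposition 3.5.** *If $\mathcal F$ has no special cycle, then every output of Algorithm 1 supports $\mathcal F$.*

**Proof.** Otherwise, take the least $k$ such that $T_k[C]$ is disconnected for some $C\in\mathcal F$. The graph $L_k[C]$ is connected: it is complete if $k=1$, and otherwise it is the line graph of the connected graph $T_{k-1}[C]$. So some edge $ab$ of $L_k[C]$ joins different components of $T_k[C]$. The path $P$ from $a$ to $b$ in $T_k$ then has a node not lying in $C$.

If $k\ge2$, then $a$ and $b$ are edges of $T_{k-1}$ with a common end $s$. Every node of $P$ is also an edge at $s$. Indeed, $P$ could enter and leave a component of $T_{k-1}-s$ only by using twice the single edge that joins this component to $s$. Put $S=U(s)$ if $k\ge2$, and $S=\emptyset$ if $k=1$. In both cases $S\subseteq C$, the nodes of $P$ are pairwise adjacent in $L_k$, and by Lemma 3.1 each has a constraint set of the form $S\cup\{x\}$.

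Choose a subpath $a_0,\dots,a_r$ of $P$, with $r\ge2$, whose ends lie in $C$ and whose inner nodes do not. Write $U(a_i)=S\cup\{x_i\}$. Exchanging the edge $a_{i-1}a_i$ for $a_0a_r$ gives another spanning tree of $L_k$, so

$$w(a_{i-1}a_i)\ge w(a_0a_r),\qquad i=1,\dots,r.\tag{5}$$

The member $C$ is counted on the right but not on the left. Hence some $C_i\in\mathcal F$ is counted on the left but not on the right. This $C_i$ contains $S$, $x_{i-1}$ and $x_i$, but not both $x_0$ and $x_r$. Lemma 2.3 now gives a special cycle, a contradiction. □

This completes the proof of Theorem 3.3.

## 4. Application to the choice of an m-vine

**Corollary 4.1.** *The maximal cliques of $\mathcal G$ are the constraint sets of the maximal nodes of an m-vine on $\mathcal V$ if and only if $\mathcal G$ is strongly chordal. In that case, these m-vines are exactly those obtained by running Algorithm 1 on $\mathcal C$ and keeping the nodes of the maximal cliques with their descendants.*

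**Proof.** By Theorem A.1, $\mathcal G$ is strongly chordal exactly when $\mathcal C$ has no special cycle. As in Lemma 3.2(a), the m-vines in question are those obtained from regular vines supporting $\mathcal C$. Propositions 3.4 and 3.5 give the first assertion, and show that every run succeeds when $\mathcal G$ is strongly chordal. Conversely, every regular vine supporting $\mathcal C$ is a possible output, by (2). □

For a strongly chordal graph, the choice of an m-vine thus amounts to breaking ties in Algorithm 1. Data can be used for this, for instance through the weights $w+|\hat\tau|/2$, where $\hat\tau$ is the empirical Kendall's tau of Dißmann et al. (2013). Since $w$ is integer valued, a maximum spanning tree for these weights still satisfies (5), which is the only use of maximality in Proposition 3.5.

## 5. Conclusion

A regular clique tree corresponds to a vine on the vertices that supports the cliques. A strong clique tree corresponds to a vine on the cliques that supports the transposed family. Special cycles are the only obstruction to either, and in their absence maximum spanning trees build both vines. The results are combinatorial, and the statistical performance of the tie-breaking rule in Section 4 has not been examined.

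## Appendix A

The following result is due to Farber (1983). It is used in Corollary 4.1 but not in Theorem 3.3. The proof assumes only that every chordal graph has a clique tree (Gavril, 1974).

**Theorem A.1.** *$\mathcal G$ is strongly chordal if and only if $\mathcal C$ has no special cycle.*

**Proof.** *Necessity:* Let $\mathcal G$ be chordal with clique tree $\mathcal T$, and let $v_1,\dots,v_m$, $C_1,\dots,C_m$ be a special cycle. Fix $j$. The subtrees $\mathcal T_{v_i}$ with $i\notin\{j,j+1\}$ avoid $C_j$ and connect all the other $C_i$. So they are contained in one component $B$ of $\mathcal T-C_j$.

As $C_j$ is a maximal clique, it has a vertex $u_j$ that is missing from its neighbor in $B$. By the RIP, $u_j$ is in no clique of $B$. Hence $u_j$ differs from all $v_i$ and all other $u_i$, and it is adjacent to $v_i$ only for $i\in\{j,j+1\}$. The cycle $v_1u_1v_2u_2\dots v_mu_m$ therefore has no odd chord, and $\mathcal G$ is not strongly chordal.

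*Sufficiency:* If $\mathcal G$ is not strongly chordal, it has a cycle $Z$ that is either chordless of length at least four, or of even length at least six without an odd chord. A clique containing an edge $z_1z_2$ of $Z$ meets $Z$ in an arc of consecutive vertices. In the first case this arc has two vertices. In the second it has at most three: by parity, a further vertex can only be the predecessor $z_0$ or the successor $z_3$, and these two are nonadjacent.

Among the maximal cliques containing an edge of $Z$, choose $C$ whose arc $A$ is longest. Let $x_0,\dots,x_r$ be the other arc of $Z$ between the ends of $A$, which is longer than $A$. For each $i$ choose a maximal clique $C_i$ containing $x_{i-1}$ and $x_i$. If $C_i$ contained both $x_0$ and $x_r$, its arc would either properly contain $A$ or contain all of $x_0,\dots,x_r$, contrary to the choice of $C$. Lemma 2.3 gives a special cycle. □
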